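# Iterated Boolean Sums of Ramp Neural Network Operators on a Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhat and Khan introduced two neural network operators on a triangle, each of which interpolates on a fan of $n+1$ segments. The operators do not commute, and their Boolean sum in general interpolates on only one fan. We ask whether iterating the Boolean sum repairs this, and at what cost in accuracy. We use the ramp activation and the same $n$ in both variables. For Dini continuous $F$, the iterated Boolean sums converge uniformly to a function that interpolates $F$ on both fans and uses no other values of $F$. For $F\in C^3$, the uniform error of this limit has the exact order
$$n^{-4/3}(\log n)^{-1/3},$$
unless $F_{yy}$ vanishes identically on the hypotenuse, in which case it is $O(n^{-11/8})$. On a square, the same construction has error $O(n^{-4})$ for $F\in C^4$. The unusual order comes from a martingale that is trapped at the crossings of the two fans, which are arranged like Farey fractions.

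## 1. Introduction

Boolean sums recover a surface from a net of curves. On the unit square, piecewise linear interpolation in $x$ commutes with piecewise linear interpolation in $y$. Their Boolean sum reads $F$ only on the grid lines and matches it there. For mesh size $1/n$, its error is at most $\|F_{xxyy}\|/(64n^4)$; see Gordon [10].

On a triangle, commutativity is lost. Barnhill, Birkhoff and Gordon [3] showed that Boolean sums still interpolate on the boundary. Non-commuting projectors were studied further by Gordon and Cheney [11], and they are now used to impose boundary conditions on neural networks [8]. Blaga and Coman [5] constructed Bernstein-type versions. Bhat and Khan [4] replaced the Bernstein operator by the neural network operator of Qian and Yu [13] and obtained two operators $\mathcal S^x$ and $\mathcal S^y$.

Unlike their Bernstein predecessors, these operators also interpolate inside the triangle, on two fans of segments. One therefore expects a Boolean sum that recovers $F$ from the net formed by the two fans. The operator $\mathcal S^x+\mathcal S^y-\mathcal P$ of [4] is not of this kind. Its term $\mathcal P$ samples $F$ at the points $(k(1-y)/n,\,l(1-x)/n)$, which leave the net and, near the hypotenuse, even the triangle. The true Boolean sum $\mathcal S^x+\mathcal S^y-\mathcal S^x\mathcal S^y$ reads only the net, but in general it misses the second fan.

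The standard remedy is to apply the operator repeatedly to its own residual. For univariate Bernstein operators this improves the order of approximation [9, 12] and converges to Lagrange interpolation [15]. The closest works in our setting concern ordinary iterates: those of Bernstein-type operators and their Boolean sums on a triangle, by Cătinaş [7], and those of univariate neural network operators, treated through finite Markov chains by Acu and Raşa [1]. We know of no earlier result on the limit considered here.

The aim of this paper is to construct this limit for the ramp activation and to find its exact order of approximation on $C^3$. For such functions each fixed iterate has error $O(n^{-2})$, while the limit is saturated at order $n^{-4/3}(\log n)^{-1/3}$.

The walk that we use is a bi-martingale in the sense of Aumann and Hart [2]. The logarithmic effect of many small holes in a planar domain is classical; see Rauch and Taylor [14]. Our holes are very unevenly distributed, and the main work is an estimate that holds next to every one of them.

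## 2. Preliminaries and known results

Let $\Delta=\{(x,y):x,y\ge0,\ x+y\le1\}$, with hypotenuse $\Gamma_3$. The norm $\|\cdot\|$ is the uniform norm on $\Delta$. The ramp function $\sigma(s)=\min\{1,\max\{0,s+\frac12\}\}$ generates the kernel
$$\Psi(s)=\sigma(s+\tfrac12)-\sigma(s-\tfrac12)=\max\{0,1-|s|\}.$$

**Definition 1** ([4]). For $F\in C(\Delta)$, put
$$\mathcal S^xF(x,y)=\sum_{k=0}^nF\Big(\frac{k(1-y)}n,y\Big)\Psi\Big(\frac{nx}{1-y}-k\Big),$$
$$\mathcal S^yF(x,y)=\sum_{l=0}^nF\Big(x,\frac{l(1-x)}n\Big)\Psi\Big(\frac{ny}{1-x}-l\Big),$$
with $\mathcal S^xF(0,1)=F(0,1)$ and $\mathcal S^yF(1,0)=F(1,0)$. Write $\mathcal R^x=I-\mathcal S^x$ and $\mathcal R^y=I-\mathcal S^y$.

We use the coordinates
$$z=1-x-y,\qquad w=1-y,\qquad u=\frac{nz}{1-y},\qquad v=\frac{nz}{1-x},$$
$$t=\frac y{1-x}=1-\frac vn,\qquad \chi=\frac x{1-x},\qquad \xi=\frac vu=\frac w{1-x}=\chi+\frac vn. \tag{2.1}$$

The segments $u=0,1,\dots,n$ form a fan at $(0,1)$, and the segments $v=0,1,\dots,n$ form a fan at $(1,0)$. We call them *$u$-lines* and *$v$-lines*. Their union is the *net*, which contains $\partial\Delta$. The operator $\mathcal S^x$ interpolates linearly in $x$ between consecutive $u$-lines, and $\mathcal S^y$ does so in $y$ between consecutive $v$-lines. Both are positive projections on $C(\Delta)$ that preserve affine functions.

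The intersection $\mathcal Z$ of the two fans consists of $\Gamma_3$ and the *crossings* $(u,v)=(k,l)$, $1\le k,l\le n$.

Positive constants $c,C$ do not depend on $n$ unless indicated, and $A\asymp B$ means $cB\le A\le CB$. We write $\nabla^2$ for the Laplacian, $\partial^j$ for derivatives of order $j$, and $B(q,\rho)$ for a closed disc. We use two standard facts.

* A planar lattice with covolume $A$ and successive minima $\lambda_1\le\lambda_2$ satisfies $\lambda_1\lambda_2\asymp A$ (see [6]). Consequently, a square of side $\tau$ contains at most $C(1+\tau/\lambda_1+\tau^2/A)$ lattice points, and at least $c\tau^2/A$ if $\tau\ge C\lambda_2$.
* If $|U|\le A$ and $\rho^{2+i}|\partial^i\nabla^2U|\le A$ on $B(q,\rho)$ for $0\le i\le2$, then $|\partial^jU(q)|\le CA\rho^{-j}$ for $j\le3$. This is the interior Schauder estimate.

The next lemma collects barrier arguments of a familiar kind. Its third part adapts the usual iteration for nearly flat boundaries.

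**Lemma 1.** *Let $T\ge0$ be continuous on $\mathbb C$, with $\nabla^2T\ge-1$ in the sense of distributions. Put $M(q,\rho)=\max_{B(q,\rho)}T$, and call $q$ a hole if $T=0$ on $B(q,1)$.*

**P1.** *If $T\le m_0$ on a diameter of $B(q,\rho)$, then for $\rho'\le\rho$,*
$$M(q,\rho')\le m_0+C(\rho'/\rho)\big(M(q,\rho)+\rho^2\big).$$

**P2.** *Let $\rho\ge1$, and let $q_1,\dots,q_m\in B(q,\rho)$ be holes, $m\ge1$. Suppose that every disc of radius $\tau\in[1,4\rho]$ contains at most $C_0m(\tau/\rho+1/\log4\rho)$ of them. Then, with $c>0$ depending only on $C_0$,*
$$M(q,\rho)\le(1-c)M(q,5\rho)+7\rho^2.$$

**P3.** *There is an absolute $\delta_0>0$ with the following property. Let $n\ge3$, $R\le n$, $\mathbf s\in\mathbb C$ and $s=|\mathbf s|\ge1$. Suppose that holes $q_j$, $|j|s\le R$, satisfy $|q_i-q_j-(i-j)\mathbf s|\le\delta_0|i-j|s$. Then for $s\log n\le\rho\le R$,*
$$M(q_0,\rho)\le C(\rho/R)^{3/4}\big(M(q_0,R)+R^2\big).$$

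*Proof.* For P1, work in each half-disc. Let $h$ be the distance to the diameter, and let $H\le C|\zeta-q|/\rho$ be the harmonic measure of the arc. The maximum principle gives $T\le m_0+M(q,\rho)H+h(\rho-h)/2$.

For P2, put
$$V(\zeta)=\sum_j\log\frac{4\rho}{\max\{1,|\zeta-q_j|\}}\le\int_1^{4\rho}\#\{j:|\zeta-q_j|\le\tau\}\frac{d\tau}\tau\le5C_0m.$$
This function is harmonic off the unit discs about the $q_j$. It is nonpositive on $\partial B(q,5\rho)$ and at least $m\log2$ on $B(q,\rho)$. The claim follows from the comparison
$$T\le M(q,5\rho)\Big(1-\frac V{5C_0m}\Big)+\frac{25\rho^2-|\zeta-q|^2}4\quad\text{on }B(q,5\rho).$$

For P3, let $\rho\le R$, $\delta_0\rho\ge s\log n$ and $|j|s\le\rho/4$. If $2\delta_0\rho\le\rho'\le\rho/10$, there are at least $\rho'/(2s)\ge\log n$ holes $q_i$ with $|i-j|s\le\rho'/2$. A disc of radius $\tau$ contains at most $1+4\tau/s$ of them. Thus P2 applies to $B(q_j,\rho')$ with an absolute $C_0$. Iterating it gives
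$$M(q_j,2\delta_0\rho)\le C\delta_0^{\,c}\big(M(q_0,\rho)+\rho^2\big).$$
The discs $B(q_j,2\delta_0\rho)$ cover a diameter of $B(q_0,\rho/4)$. By P1, for $\eta\le1/4$,
$$M(q_0,\eta\rho)+(\eta\rho)^2\le C(\delta_0^{\,c}+\eta)\big(M(q_0,\rho)+\rho^2\big).$$
Choose $\eta$ and then $\delta_0$ so that $C(\delta_0^{\,c}+\eta)\le\eta^{3/4}$, and iterate from $\rho=R$. ∎

Section 3 constructs the limit operator. Section 4 describes its random walk, and Section 5 estimates the corresponding Poisson problem. Section 6 combines them to find the order of approximation, and Section 7 gives examples.

## 3. Construction of the limit operator

**Definition 2.** The iterated Boolean sums are
$$\mathcal B_n^{[N]}=I-(\mathcal R^x\mathcal R^y)^N,\qquad N\ge1.$$

Thus $\mathcal B_n^{[1]}=\mathcal S^x+\mathcal S^y-\mathcal S^x\mathcal S^y$. Each $\mathcal B_n^{[N]}$ is a linear combination of nonempty products of $\mathcal S^x$ and $\mathcal S^y$, so it reads $F$ only on the net.

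Put $\mathcal K=\mathcal S^y\mathcal S^x$. Induction, using $\mathcal R^x\mathcal S^x=\mathcal R^y\mathcal S^y=0$, gives
$$I-\mathcal B_n^{[N]}=\mathcal R^x\sum_{j=0}^{N-1}\mathcal K^j\mathcal R^y. \tag{3.1}$$

We regard $\mathcal S^x$ as the transition operator of a *horizontal step*: the point moves to one of the two neighbouring $u$-lines, with mean displacement zero. A point on a $u$-line stays put. In the same way, $\mathcal S^y$ defines a *vertical step*. Any sequence of steps is a bounded martingale, and each step changes $z$ by plus or minus its length.

**Lemma 2.** *Let $d(p)=\operatorname{dist}(p,\mathcal Z)$. There are $C_n$ and $\kappa_n<1$ such that $\|\mathcal K^jd\|\le C_n\kappa_n^j$. In particular, the walk with alternating steps converges almost surely to a point of $\mathcal Z$.*

*Proof.* Let $p=p_0,p_1,\dots$ be the alternating walk with first step vertical, and let $p_\infty$ be its limit. Put
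$$h(p)=\mathbb E|p_2-p|^2,\qquad h_\infty(p)=\sum_{j\ge0}\mathcal K^jh(p)=\mathbb E|p_\infty-p|^2.$$
We claim that $c_nd\le h\le h_\infty\le C_nd$. The function $h$ is continuous and positive off $\mathcal Z$, and $h_\infty$ is bounded. So it suffices to work near $\mathcal Z$.

Near $\Gamma_3$ we have $h_\infty=\mathbb Ez_\infty^2-z^2\le z$. If $1-x\ge1/(4n)$, the first step has variance $z((1-x)/n-z)\ge c_nz$. Otherwise the second step has conditional variance at least $z_1/(2n)$, and $\mathbb Ez_1=z$.

Now let $p$ be near a crossing $q$. Project alternately, vertically onto the $v$-line through $q$ and horizontally onto the $u$-line through $q$. The resulting path $p,p',p'',\dots$ tends to $q$ geometrically. The probability of departing from it at a given step is at most $C_n$ times the length of that step. Hence $h_\infty(p)\le C_n|p-q|$. Since the two lines are transversal, also $h(p)\ge c_n(|p-p'|+|p'-p''|)\ge c_n|p-q|$.

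The claim gives $\mathcal Kh_\infty=h_\infty-h\le\kappa_nh_\infty$, which proves the lemma. ∎

**Theorem 1.** *Let $n\ge1$, and suppose that the modulus of continuity of $F$ satisfies $\int_0^1\omega(F,s)\,ds/s<\infty$. Then $\mathcal B_n^{[N]}F$ converges uniformly as $N\to\infty$. The limit $\mathcal B_n^{[\infty]}F$ depends only on the values of $F$ on the net, and it equals $F$ on the whole net.*

*Proof.* Let $\bar\omega\le2\omega(F,\cdot)$ be the least concave majorant of the modulus. The mean length of a vertical step is at most twice the vertical distance to the nearest $v$-line, hence at most $3d$. By Jensen's inequality and Lemma 2, $\|\mathcal K^j\mathcal R^yF\|\le\bar\omega(3C_n\kappa_n^j)$, which is summable. By (3.1) the limit exists, and
$$F-\mathcal B_n^{[\infty]}F=\mathcal R^xG,\qquad G=\sum_{j\ge0}\mathcal K^j\mathcal R^yF. \tag{3.2}$$
Since $G=\mathcal R^yF+\mathcal S^y\mathcal S^xG$, we have
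$$G=\mathcal R^yF+\mathcal S^yG\ \text{ on }\Delta,\qquad G=\mathcal S^xG\ \text{ on the $v$-lines}. \tag{3.3}$$
So $\mathcal R^xG$ vanishes on the $v$-lines. It vanishes on the $u$-lines by definition. ∎

## 4. The associated random walk

From now on $n$ is large. Let $\Delta^+=\{p\in\Delta:x\le y\}$; off $\Gamma_3$ this is the set $v\le u$. Let $\mathcal H$ be the set of points of $\Delta^+$ on $v$-lines. A *round* is a horizontal step followed by a vertical step.

An *edge* is the part of a line $v=l\ge1$ on which $k\le u\le k+1$, where $l\le k<n$. By (2.1), on an edge we have $w\asymp l/k$, the variable $x$ ranges over an interval of length $\asymp w^2/l$, and $z$ varies by $O(1/n)$.

**Lemma 3.** *A vertical step from a point of $\Delta^+$ on a $u$-line ends in $\mathcal H$, and rounds preserve $\mathcal H$. Suppose that a round starts inside an edge, and put $\theta=u-k$. Let $\delta$ and $\nu$ be the changes in $x$ and $v$. Then*
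$$\delta=\frac{w\theta}n\ \text{ with probability }1-\theta,\qquad \delta=-\frac{w(1-\theta)}n\ \text{ with probability }\theta.$$
*Given $\delta$, we have $\nu=-\operatorname{sgn}\delta$ with probability*
$$\frac{nt|\delta|}{1-x-\delta}\le\min\{1,2w\}\,\frac{n|\delta|}w. \tag{4.1}$$
*Otherwise $\nu=0$, and the walk returns to the same edge.*

*Proof.* An upward step stays in $\Delta^+$. A downward step from a point with $v\le u\in\mathbb Z$ increases $u$ and replaces $v$ by $\lceil v\rceil\le u$, so it also stays in $\Delta^+$. A horizontal step from an edge either decreases $x$ or reaches $u=k\ge l\ge v$. This proves the first two assertions.

The law of $\delta$ is immediate. The horizontal step changes $v$ by $-nt\delta/(1-x-\delta)$. We have $tw\le y\le1-x-\delta$ and $x+\delta\le\frac12$, which gives (4.1) and the law of $\nu$.

Finally, let $x_j$ be the abscissa of the endpoint of the edge with $u=j$. The step towards that $u$-line is
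$$\delta=\frac{l+jt}n(x_j-x),\qquad j\in\{k,k+1\}. \tag{4.2}$$
The factor is at most $1$, so $x+\delta$ lies between $x_{k+1}$ and $x_k$. ∎

We now choose a coordinate in which a round is nearly isotropic. For $x\le3/5$, put
$$\zeta=n\int_0^x\frac{2\,ds}{\sqrt{s(2-3s)}}+\beta(x)v+iv,\qquad\beta(x)=\sqrt{\frac x{2-3x}}.$$
Then $\zeta/n$ is a fixed smooth diffeomorphism of $(\sqrt x,v/n)$, and
$$|\zeta-\zeta'|\asymp n|\sqrt x-\sqrt{x'}|+|v-v'|. \tag{4.3}$$
We identify points with their images under $\zeta$.

**Definition 3.** Let $W=\{x<y,\ 0<v<nx^{3/2}\}$. Let $\Omega\subset\mathbb C$ be $W$ with the discs $B(q,1)$ about all crossings removed. Let $r$ be the distance to $\mathbb C\setminus\Omega$, and let $\bar r\ge r$ be the distance to the union of the real axis and the crossings.

On $\overline W$ we have $x\le w\le2x$ and $\chi\asymp\xi\asymp x$. Moreover,
$$\bar r\le\min\{v,\ Cnx^{3/2}/v\}\le C\sqrt n,\qquad\bar r\le r+C. \tag{4.4}$$
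The first bound is clear if $v<1$. Otherwise, move vertically to the line $\lfloor v\rfloor$ and then along an edge. This bound shows that $\bar r\le C$ on the curve $v=nx^{3/2}$. The same holds on the diagonal part of $\partial W$, which carries the crossings $(l,l)$. So $\bar r\le C$ on $\partial W$ and on the removed discs, which gives the second bound.

By (4.3), a step with an endpoint in $W$ changes $\zeta$ by $O(1)$. Hence every round in $\mathcal H$ changes $r$ by $O(1)$.

For a point inside an edge, put $\gamma=w\theta(1-\theta)/(1-x)$.

**Lemma 4.** *Let $p\in\mathcal H$, with $r=r(p)$ larger than a suitable constant, and let $p'$ be the position after one round. If $\Phi$ is a $C^3$ function of $\zeta$ on $B(p,r/2)$, then*
$$\big|\mathbb E\Phi(p')-\Phi(p)-\gamma\nabla^2\Phi(p)\big|\le C\gamma\sum_{j=1}^3r^{j-3}\max_{B(p,r/2)}|\partial^j\Phi|.$$

*Proof.* By (4.4), $z/x$ and $v/n$ are $O(1/r)$, and $n\sqrt x\ge cr^2$. Put $\hat\delta=n\delta/\sqrt x$, so that $|\hat\delta|\le2$. Lemma 3 gives $\mathbb E\hat\delta=0$ and $\mathbb E\nu=O(\gamma/n)$. Up to factors $1+O(1/r)$, it also gives
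$$\mathbb E\hat\delta^2=(1-x)\gamma,\qquad\mathbb E\hat\delta\nu=-\sqrt x\,\gamma,\qquad\mathbb E\nu^2=2\gamma.$$
The change in $\zeta$ is $X+i\nu$, where
$$X=\frac{2\hat\delta+\sqrt x\,\nu}{\sqrt{2-3x}}+\sqrt x\,\beta'(x)\frac vn\,\hat\delta+O\Big(\frac{\hat\delta^2+\nu^2}{n\sqrt x}\Big).$$
Thus the change is bounded and has mean $O(\gamma/r^2)$. Both $\mathbb EX^2$ and $\mathbb E\nu^2$ equal $2\gamma+O(\gamma/r)$, and $\mathbb EX\nu=O(\gamma/r)$. Taylor's formula finishes the proof. ∎

The next lemma says that a walk close to $\partial\Omega$ has a fixed chance of staying there.

**Lemma 5.** *For every $K$ there are $K'\ge K$ and $c>0$ with the following property. If $p\in\mathcal H$ and $r(p)\le K$, then with probability at least $c$ all rounds end at points with $r\le K'$ and $|z-z(p)|\le K'/n$.*

*Proof.* Points of $\mathcal Z$ do not move, so we consider points inside edges.

*(a) Staying on an edge.* Put
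$$D=n\sqrt{k/l}\,\min\{|x-x_k|,|x-x_{k+1}|\}.$$
Then $r\le CD$, by (4.3) in $W$ and trivially outside $W$. Let $\vartheta w/n$ be the length of the step towards the nearer endpoint. The two factors in (4.2) have ratio at most $2$, so $\vartheta\le2/3$.

Fix $\lambda\ge1$, and put $\kappa=\min\{1,2w\}$ and $\mu=\lambda w\sqrt{k/l}\asymp\lambda\sqrt w$. By (4.1),
$$\mathbb E\big[e^{-\lambda(D(p')-D(p))};\,\nu=0\big]\ge(1-\vartheta)(1-\kappa\vartheta)e^{\mu\vartheta}+\vartheta\big(1-\kappa(1-\vartheta)\big)e^{-\mu(1-\vartheta)}.$$
If $\mu\ge4$, the first term is at least $(1-\vartheta)^2e^{4\vartheta}\ge1$. If $\mu\le4$, the right side is at least
$$1+\vartheta(1-\vartheta)\big(\tfrac12e^{-4}\mu^2-2e^4\kappa\big),$$
which is at least $1$ when $\lambda$ is a large absolute constant.

So $e^{-\lambda D}$, set to zero from the first change of line onwards, is a submartingale with values in $[0,1]$. By optional stopping, with probability at least $\frac12e^{-\lambda D(p)}$ it never falls below half its initial value. On that event the walk stays on the edge, with $D\le D(p)+1$.

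*(b) Changing lines.* Suppose that $l\le n/2$. In each round, both events $\nu=\pm1$ have probability $\asymp\gamma$. Hence the first change of line occurs in a given direction with probability at most $1-c$, and the expected sum of $\gamma$ up to the first change is at most $C$. Also $\mathbb E\delta^2\le\gamma w/n^2$.

Prescribe a direction. By Kolmogorov's inequality, the following holds with probability at least $c/2$: the walk either keeps its line forever or leaves it in the prescribed direction, and meanwhile $x$ moves by at most $C\sqrt w/n$.

*(c) Conclusion.* If $p\notin W$, then $l\ge nx^{3/2}$ and $w\le x+l/n$. So $D\le Cnw^{3/2}/l\le C$, and (a) applies.

If $p\in W$, then $\bar r\le K+C$. Suppose first that $v\le K+C$. The nonnegative martingale $z$ stays below $2z(p)$ with probability at least $\frac12$, and $r\le v\le2nz$, so we are done.

Otherwise $p$ is within $K+C$ of a crossing $q$. Apply (b) at most $K+C$ times, towards the line of $q$. Initially $x\ge n^{-2/3}$, so $x$ and $w$ remain comparable to their initial values. Thus the walk stays at bounded distance from $q$, and $z$ changes by $O(1/n)$. If it reaches the line of $q$, then $D$ is bounded and (a) applies. ∎

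## 5. An estimate on the perforated domain

Put
$$Q=(n\log n)^{1/3},\qquad\Lambda=\frac{Q^2}{\log n}=\frac{n^{2/3}}{(\log n)^{1/3}},\qquad\rho_0=n^{1/18}.$$
These scales have a simple heuristic meaning, which the proofs do not use. At height $v$ there is about one crossing per area $n/v$. A planar walk needs time about $(n/v)\log n$ to find a crossing, and time $v^2$ to reach the real axis. These balance at $v=Q$, where the area per crossing is $\Lambda$.

Let $T$ solve $-\nabla^2T=1$ in $\Omega$, with $T=0$ elsewhere. Every boundary point of $\Omega$ lies in a nondegenerate continuum of the complement, so $T$ is continuous. It satisfies the hypotheses of Lemma 1, and every crossing is a hole.

For a point $\zeta_0\in\Omega$, write $u_0,v_0,\xi_0$ for its coordinates and put $\varepsilon=\sqrt{\xi_0}$. Then $\varepsilon\le1$ and $v_0\le n\varepsilon^3$. If $v_0\ge1$, then $n\varepsilon\ge n^{2/3}$, and the definition of $\zeta$ gives the following fact.

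**(L)** In the upper half-plane, within distance $O(\sqrt n)$ of $\zeta_0$, the derivative of $\zeta$ with respect to $(n\chi/\varepsilon,v)$ differs by $o(1)$ from a constant matrix. This matrix and its inverse are bounded. Both statements are uniform in $\zeta_0$.

**Definition 4.** Let $R\ge Q$. The point $\zeta_0\in\Omega$ is *$R$-resonant* if $v_0\ge R$ and there is a nonzero $(a,b)\in\mathbb Z^2$ with
$$|b|\le\frac{n\varepsilon^3}{v_0R},\qquad|b-\xi_0a|\le\frac\varepsilon R.$$

Here $b\ne0$, since otherwise $\varepsilon\le1/R$ and $R\le n\varepsilon^3\le n/R^3$, contrary to $R\ge Q$. Therefore
$$R^2\le n\varepsilon^3,\qquad|a|\asymp|b|/\varepsilon^2,\qquad|a|\le2n\varepsilon/R^2. \tag{5.1}$$

Near a non-resonant point the crossings are well spread. Near a resonant point they lie on dense, nearly straight rows. The next two lemmas treat these cases.

**Lemma 6.** *There is a constant $C_1$ such that, if $Q\le R\le2\sqrt n$ and $\zeta_0\in\Omega$ is not $R$-resonant, then*
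$$T(\zeta_0)\le(1-c)M(\zeta_0,C_1R)+CR^2.$$

*Proof.* Let $C_2$ be a large constant, fixed below. If $v_0\le C_2R$, apply P1 with $m_0=0$ to a disc about $\operatorname{Re}\zeta_0$ whose radius is a large multiple of $C_2R$.

Let $v_0>C_2R$. Consider the map
$$(n\xi,v)\longmapsto\Big(\frac{v\xi_0}{v_0\xi}\,n(\xi-\xi_0),\ v\Big)=\Big(\frac n{u_0}(v-\xi_0u),\ v\Big).$$
Since $n\xi_0\ge v_0$, its derivative is close to the identity within distance $cv_0$ of $(n\xi_0,v_0)$. It identifies the crossings there with the points of the lattice
$$\Big\{\Big(\frac n{u_0}(b-\xi_0a),\,b\Big):a,b\in\mathbb Z\Big\},$$
whose covolume is $A=n\varepsilon^4/v_0$. Non-resonance gives $\lambda_1\ge A/(\varepsilon R)$, hence $\lambda_2\le C\varepsilon R$. Put
$$m_1=\varepsilon^2R^2/A\ge R^3/n\ge\log n.$$

The lattice counts of Section 2 transfer to the $(n\chi,v)$-plane, because $n\chi=n\xi-v$. In this neighbourhood, a square whose side is a sufficiently large constant times $\varepsilon R$ contains at least $m_1$ crossings. A square of side $\varepsilon\tau$, with $\tau=O(R)$, contains at most $C(1+m_1\tau/R)$.

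By (L), a $\zeta$-disc of radius $\tau$ lies between two rectangles of that plane with sides $\asymp\varepsilon\tau$ and $\asymp\tau$. Each consists of $\asymp1/\varepsilon$ squares. So for an absolute $C_3$, the disc $B(\zeta_0,C_3R)$ contains $m\ge m_1/\varepsilon$ crossings. A disc of radius $\tau\le4C_3R$ contains at most
$$C(1+m_1\tau/R)/\varepsilon\le Cm(1/\log n+\tau/R)$$
of them. Choose $C_2$ so large that all these sets lie in the neighbourhood above, and apply P2. ∎

**Lemma 7.** *Let $\zeta_0$ be $R$-resonant. Let $q$ be a crossing or a real point, with $|q-\zeta_0|\le KR$ and $M(q,3R)\le KR^2$. Then, with $C$ depending on $K$,*
$$M(q,\rho)\le C\big(Q^2+n^{5/8}\rho^{3/4}\big),\qquad0<\rho\le R.$$

*Proof.* For real $q$, P1 gives $M(q,\rho)\le CR\rho\le Cn^{5/8}\rho^{3/4}$, since $R\le\sqrt n$.

Let $q$ be the crossing $(k,l)$. By (L), $n|l/k-\xi_0|\le CR$. By (5.1), $R/n=o(\varepsilon^2)$, so $l/k\asymp\varepsilon^2$. The integer $\psi=bk-al$ satisfies
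$$|\psi|\le k\big(\varepsilon/R+C|a|R/n\big)\le Ck\varepsilon/R. \tag{5.2}$$
Let $q_j$ be the point with $(u,v)=(k_j,l_j)=(k+ja,\,l+jb)$. In the coordinates $(n\chi/\varepsilon,v)$,
$$q_i-q_j=(i-j)\Big(\frac1\varepsilon\Big(\frac{n\psi}{k_ik_j}-b\Big),\ b\Big). \tag{5.3}$$
Let $\mathbf s$ be the vector multiplying $i-j$, with $k_ik_j$ replaced by $k^2$, and let $s=|\mathbf s|$. Then $|b|\le s$ and $n|\psi|/k^2\le2s$. If $\psi\ne0$, (5.2) gives $k\ge cR/\varepsilon$. Whether or not $\psi=0$, it follows that $s\le Cn/R^2$.

We claim that
$$M(q,\rho)\le CR^2\Big(\frac{\rho+s\log n}{R'}\Big)^{3/4}\quad\text{for some }R'\ge c\max\{\varepsilon^2R,\ sR^3/n\}. \tag{5.4}$$

Suppose that $\psi\ne0$. For $|j|\le c_1R/|a|$, both $k_j/k$ and $l_j/l$ are $1+O(c_1\varepsilon)$. In this range (5.3) differs from $(i-j)\mathbf s$ by at most $Cc_1|i-j|s$. Take $c_1$ small. By (L), P3 applies with outer radius $R'\asymp\min\{R,Rs/|a|\}$. This gives the inequality in (5.4), which is trivial when $\rho+s\log n\ge cR'$. The lower bound for $R'$ follows from $|a|\le Cs/\varepsilon^2$, $|a|\le2n/R^2$ and $s\le Cn/R^2$.

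Suppose that $\psi=0$. Then (5.3) is an exact progression, and $k_j,l_j\ge1$ for $|jb|<l$. So P3 applies with outer radius $\asymp\min\{l,R\}$. If $l\ge R$, this gives (5.4) with $R'=R$. If $l<R$, then P1 at $\operatorname{Re}q$ gives
$$M(q,\rho)\le CR(l+\rho)\le CR^2\big((l+\rho)/R\big)^{3/4}.$$
Using this bound at scales above $cl$, and P3 below, we again get (5.4) with $R'=R$.

Finally, (5.4) yields
$$M(q,\rho)\le CR^2(Q/R)^{9/4}+CR^{5/4}\varepsilon^{-3/2}\rho^{3/4}.$$
The first term is at most $CQ^2$. By (5.1), $R^{5/4}\varepsilon^{-3/2}\le R^{1/4}\sqrt n\le n^{5/8}$. ∎

**Theorem 2.** *For all large $n$,*
$$T\le C\big(Q^2+n^{5/8}r^{3/4}\big)\le Cn\qquad\text{and}\qquad T\le C\Lambda(1+r)^{3/4}.$$

*Proof.* For a small $\eta>0$, put
$$L(\zeta)=\max\big\{Q,\ \sup(R-\eta|\zeta-\zeta_0|)\big\},$$
where the supremum is over all pairs such that $\zeta_0$ is $R$-resonant. The function $L$ is $\eta$-Lipschitz and at most $\sqrt n$. No $\zeta\in\Omega$ is $2L(\zeta)$-resonant. By Lemma 6, the number $S=\max T/L^2$ satisfies
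$$S\le(1-c)(1+2C_1\eta)^2S+C.$$
Fixing $\eta$ small, we obtain $T\le CL^2$.

Let $\zeta\in\Omega$. If $L(\zeta)=Q$, the first bound holds. Otherwise choose a resonant pair with $R-\eta|\zeta-\zeta_0|\ge L(\zeta)/2$. Then $|\zeta-\zeta_0|\le R/\eta$, and $T\le CR^2$ on $B(\zeta,4R)$. If $\bar r(\zeta)\ge R$, use $R^2\le n^{5/8}\bar r^{3/4}$. If not, apply Lemma 7 to the nearest crossing or real point. With (4.4), this proves the first bound.

The second bound follows from the first when $\bar r(\zeta)\ge\rho_0/2$. Otherwise there is a hole $q$ with $|\zeta-q|\le\bar r+1$, namely a crossing or a point with imaginary part $-1$. Since $n^{5/8}\rho_0^{3/4}=n^{2/3}$, we have $T\le CQ^2$ on $B(q,\rho_0)$. The maximum principle in the annulus $1<|\cdot-q|<\rho_0$ gives
$$T(\zeta)\le CQ^2\frac{\log|\zeta-q|}{\log\rho_0}+\rho_0^2\le C\Lambda\log(2+r).\qquad∎$$

## 6. Error of approximation

Let $F\in C^3(\Delta)$ with $\|F\|_{C^3}\le1$, and put $g=-n^2G$, with $G$ as in (3.2). A star denotes reflection in the diagonal, so $g^*(x,y)=g(y,x)$. By (3.2) and (3.3), on $\mathcal H$ we have
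$$g=\sum_{j\ge0}(\mathcal S^x\mathcal S^y)^j\phi,\qquad g^*=\sum_{j\ge0}(\mathcal S^x\mathcal S^y)^j\phi_1, \tag{6.1}$$
where $\phi=-n^2\mathcal S^x\mathcal R^yF$ and $\phi_1=-n^2\mathcal R^xF^*$. By Taylor's formula, $|\phi|$ and $|\phi_1|$ are at most $Cn^2$ times the variance of $z$ in one round.

Suppose that $r\ge1$. By Lemma 3, the variances of the vertical and horizontal steps of a round, multiplied by $n^2$, are
$$n^2\,\mathbb E\Big[t|\delta|\Big(\frac{1-x-\delta}n-t|\delta|\Big)\Big]=\gamma(1-x)\big(2-3x+O(1/r)\big)$$
and $n^2\mathbb E\delta^2=\gamma(1-x)(x+O(1/r))$. Hence
$$\phi=\gamma\big(f+O(1/r)\big),\qquad\phi_1=\gamma\big(f_1+O(1/r)\big), \tag{6.2}$$
where
$$f=\tfrac12(1-x)(2-3x)F_{yy}(x,1-x),\qquad f_1=\tfrac12x(1-x)F_{yy}(1-x,x).$$

As a function of $\zeta\in W$, $f$ is bounded and $O(1/n)$-Lipschitz. Extend it to $\mathbb C$ with the same bounds, and mollify at scale $\sqrt n$. The result $\tilde f$ satisfies $\tilde f=f+O(n^{-1/2})$ on $W$ and $|\partial^j\tilde f|\le Cn^{-j/2}$ for $j\le2$. Let $U$ solve
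$$-\nabla^2U=\tilde f\ \text{ in }\Omega,\qquad U=0\ \text{ elsewhere}.$$
Define $U_1$ from $f_1$ in the same way. Let $\widehat U$ be the function on $\Delta$ equal to $U$ on $W$, to $U_1^*$ on $W^*$, and to $0$ elsewhere.

If $F_{yy}\equiv0$ on $\Gamma_3$, then $\widehat U=0$, and we put $\Lambda_F=n^{5/8}$. Otherwise we put $\Lambda_F=\Lambda$.

**Lemma 8.** *Every step changes $\widehat U$ by at most $C\Lambda_F$, and $\|g-\widehat U\|\le C\Lambda_F$.*

*Proof.* We have $|U|\le CT$, and $r^{5/4}\le Cn^{5/8}$ by (4.4). Theorem 2 and the interior estimate give
$$|U|\le C\Lambda_F(1+r)^{3/4},\qquad|\partial^jU|\le C\Lambda_Fr^{3/4-j}\quad(r\ge1,\ j\le3). \tag{6.3}$$
The same holds for $U_1$. A step with an endpoint in $W$ changes $\zeta$ by $O(1)$, so the first assertion follows.

Put $h=g-U$ on $\mathcal H$, and let $K$ be a large constant. If $r(p)>K$, then Lemma 4 and (6.1)–(6.3) give
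$$|\mathbb Eh(p')-h(p)|\le C\Lambda_F\,\gamma r^{-9/4}.$$
To sum these errors, use $\Theta=\max\{r,1\}^{-1/4}$. Let $q$ be a point of $\mathbb C\setminus\Omega$ nearest to $p$. Then $\Theta\ge|\cdot-q|^{-1/4}$ on $B(p,r/2)$, with equality at $p$. By Lemma 4, for $K$ large,
$$\mathbb E\Theta(p')-\Theta(p)\ge\gamma\big(\tfrac1{16}r^{-9/4}-Cr^{-13/4}\big)\ge\tfrac1{32}\gamma r^{-9/4}.$$
Thus $\pm h+C\Lambda_F\Theta$ are bounded submartingales until the walk enters $\{r\le K\}$. By Lemma 2 it does so almost surely. Optional stopping gives
$$\sup_{\mathcal H}|h|\le M_K+C\Lambda_F,\qquad M_K=\sup\{|g(p)|:p\in\mathcal H,\ r(p)\le K\}. \tag{6.4}$$

Now start from $p\in\mathcal H$ with $r(p)\le K$. Stop after the first round that violates one of the two bounds in Lemma 5. Up to that time $z$ stays within $C/n$ of $z(p)$. Since $z$ is a martingale, the expected sum of $|\phi|$ before stopping is at most $C$.

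The walk is stopped with probability at most $1-c$. If it is stopped, then $r\le K'+C$, so $|g|\le M_K+C\Lambda_F$ there by (6.3) and (6.4). From (6.1),
$$M_K\le C+(1-c)(M_K+C\Lambda_F).$$
As $M_K$ is finite, $M_K\le C\Lambda_F$. Hence $|g-\widehat U|\le C\Lambda_F$ on $\mathcal H$. The same argument for $g^*$ and $U_1$ gives this bound on $\mathcal H^*$.

Finally, take any point of $\Delta$. A vertical step ends on a $v$-line. If it does not end in $\mathcal H$, a further horizontal step ends in $\mathcal H^*$, by the reflected form of Lemma 3. By (3.3), these steps change the expectation of $g$ by $O(1)$. They change $\widehat U$ by $O(\Lambda_F)$. ∎

We can now estimate the error of the limit operator.

**Theorem 3.** *For $F\in C^3(\Delta)$ and all large $n$,*
$$\|F-\mathcal B_n^{[\infty]}F\|\le C\|F\|_{C^3}\,n^{-4/3}(\log n)^{-1/3}.$$
*If $F_{yy}\equiv0$ on $\Gamma_3$, then $\|F-\mathcal B_n^{[\infty]}F\|\le C\|F\|_{C^3}\,n^{-11/8}$.*

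*Proof.* Normalize $\|F\|_{C^3}\le1$. By (3.2) and Lemma 8,
$$n^2\|F-\mathcal B_n^{[\infty]}F\|=\|\mathcal R^xg\|\le2\|g-\widehat U\|+\|\mathcal R^x\widehat U\|\le C\Lambda_F.\qquad∎$$

The first order is attained by every $C^3$ function outside the exceptional class.

**Theorem 4.** *Let $F\in C^3(\Delta)$, and suppose that $F_{yy}$ does not vanish identically on $\Gamma_3$. Then there is $c_F>0$ such that, for all sufficiently large $n$,*
$$\|F-\mathcal B_n^{[\infty]}F\|\ge c_F\,n^{-4/3}(\log n)^{-1/3}.$$

*Proof.* Constants may now depend on $F$. One of $f,f_1$ is nonzero at some point $x_0=b/(a+b)$, where $a>b\ge1$ are coprime. We treat the case $f(x_0)>0$. The other cases follow by changing the sign of $F$ or by using $g^*$ and $U_1$, since the bound (6.6) below is symmetric in $x$ and $y$.

*Step 1: an isolated crossing.* Let $\eta>0$ be small. Choose a crossing $q$ with $(u,v)=(k,l)$, where
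$$bk-al=1,\qquad l=\eta Q+O(1).$$
Its abscissa tends to $x_0$. Put $\rho=l/4$. Then $B(q,2\rho)\subset W$ for large $n$.

Let $(k',l')$ be a crossing in this disc, and put $\psi=bk'-al'$. We have $l'/k'=b/a-\psi/(ak')$ and $n|l'/k'-l/k|\le C\rho$. Therefore
$$\psi=k'/k+O(l^2/n)=l'/l+o(1).$$
Since $\frac12\le l'/l\le\frac32$, the integer $\psi$ equals $1$. So all crossings in the disc have the form $q_j=(k+ja,l+jb)$. By (4.3) and (2.1), they satisfy $|q_j-q|\ge c|j|n/l^2$.

In particular, the annulus $1<|\zeta-q|\le\rho_0$ lies in $\Omega$, and on it
$$\sum_{j\ne0}\log\frac{3\rho}{|\zeta-q_j|}\le C\frac{\rho l^2}n\le C\eta^3\log n.$$
Here and below, the sums run over the crossings in $B(q,2\rho)$.

*Step 2: the behaviour of $g$ near $q$.* For some $c_0>0$ we have $\tilde f\ge c_0$ on $\Omega\cap B(q,c_0n)$. Also $|U|\le Cn$, and $|\zeta-q|^2+4T$ is nonnegative and harmonic in $\Omega$. The maximum principle gives
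$$U\ge-\frac Cn\big(|\zeta-q|^2+4T\big)\quad\text{on }B(q,c_0n).$$
Hence $U\ge-C$ on $B(q,\rho)$. The function
$$V=\frac{\rho^2-|\zeta-q|^2}4-\frac{\rho^2}{4\log3\rho}\sum_j\log\frac{3\rho}{|\zeta-q_j|}$$
satisfies $-\nabla^2V=1$ in $\Omega\cap B(q,\rho)$ and is nonpositive on the boundary of this set. So $U\ge c_0V-C$ there. On the circle $|\zeta-q|=\rho_0$,
$$V\ge\frac{\rho^2}{4\log3\rho}\Big(\frac1{18}-C\eta^3\Big)\log n-\frac{\rho_0^2}4.$$
Fix $\eta$ small. Together with Theorem 2, this gives $U\asymp Q^2$ on that circle.

In the annulus, $U$ differs by $O(\rho_0^2)$ from the harmonic function with the same boundary values, which vanishes on the inner circle. Expanding that function in a Fourier series, we obtain
$$U=\mu\log|\zeta-q|+O\big(\rho_0^2+Q^2|\zeta-q|/\rho_0\big),\qquad1\le|\zeta-q|\le\rho_0/2,$$
where $\mu\asymp Q^2/\log\rho_0\asymp\Lambda$. By Lemma 8,
$$\big|g-\mu\log^+|\zeta-q|\big|\le C\Lambda \tag{6.5}$$
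on any disc of fixed radius about $q$, once $n$ is large. The constant $C$ does not depend on that radius.

*Step 3: a small error is incompatible with (6.5).* Let $E_n=1+n^2\|F-\mathcal B_n^{[\infty]}F\|$. In the convex cell $\{k<u<k+1,\ l<v<l+1\}$, the function $\mathcal S^xg$ is affine in $x$, and $\mathcal S^yg$ is affine in $y$. By (3.2) and (3.3), both are within $CE_n$ of $g$. Let $\mathsf d_x,\mathsf d_y$ be the forward differences with step $\tau=x_0/(5n)$. Whenever the points involved lie in the cell,
$$|\mathsf d_x^2g|\le CE_n,\qquad|\mathsf d_y^2g|\le CE_n. \tag{6.6}$$

Let $(x_q,y_q)$ be the Cartesian coordinates of $q$, and put $p_{i,j}=(x_q+i\tau,\,y_q+j\tau)$. For bounded $i,j$,
$$u(p_{i,j})=k-\frac{i+j}5+o(1),\qquad v(p_{i,j})=l-\frac ba\cdot\frac{i+j}5+o(1).$$
So the points with $-4\le i+j\le-1$ lie in the cell for large $n$.

Put $g_j=g(p_{j,-1-j})$. The third difference of this sequence is $(\mathsf d_x-\mathsf d_y)^3g(p_{j,-4-j})$. Every term of its expansion contains $\mathsf d_x^2$ or $\mathsf d_y^2$, so it is $O(E_n)$. A third difference with step $J$ is a sum of $J^3$ third differences with step $1$. Hence, for fixed $J$ and large $n$,
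$$|g_{3J}-3g_{2J}+3g_J-g_0|\le CJ^3E_n.$$

On the other hand, (4.3) and (6.5) give $g_j=\mu\log(1+j)+O(\Lambda)$ for $0\le j\le3J$, with a constant independent of $J$. So the left side is at least $\mu\log J-C\Lambda$. Fix $J$ so large that this exceeds $\Lambda$. Then $E_n\ge c\Lambda$, which proves the theorem. ∎

## 7. Examples and error analysis

Theorems 3 and 4 determine the saturation class within $C^3(\Delta)$:
$$\|F-\mathcal B_n^{[\infty]}F\|=o\big(n^{-4/3}(\log n)^{-1/3}\big)\iff F_{yy}\equiv0\ \text{ on }\Gamma_3.$$

1. **Finitely many iterations.** For $F\in C^2(\Delta)$, (3.1) gives $\|F-\mathcal B_n^{[N]}F\|\le N\|F_{yy}\|/(4n^2)$. The loss of order therefore requires the number of iterations to grow with $n$.

2. **Two quadratics.** The function $x^2$ is reproduced exactly, because $\mathcal R^yx^2=0$. For $y^2$, the error of the limit is $\asymp n^{-4/3}(\log n)^{-1/3}$. Further smoothness thus does not improve the order. The asymmetry comes from the order of the factors in $\mathcal R^x\mathcal R^y$.

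3. **The test function of [4].** Let $F=\sin10x+\cos5y$. The operator $\mathcal S^x+\mathcal S^y-\mathcal P$ reproduces every sum of a function of $x$ and a function of $y$, which explains the errors near $10^{-15}$ reported there. Since $F_{yy}=-25\cos5y$, the net interpolant $\mathcal B_n^{[\infty]}F$ has error $\asymp n^{-4/3}(\log n)^{-1/3}$.

The proofs use the martingale property of the ramp activation and the same $n$ in both variables. We make no claim for other activations or for unequal numbers of neurons.
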